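\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\oalpha}{\overline{\alpha}}
\newcommand{\ualpha}{\underline{\alpha}}
\newcommand{\olambda}{\overline{\lambda}}
\newcommand{\ulambda}{\underline{\lambda}}
\newcommand{\Sym}[1]{\left[#1\right]_{\mathbb{S}}}
\newcommand{\pdv}[2]{\frac{\partial #1}{\partial #2}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\Proj}{Proj}

\title{Safe Tubes for Contraction Theory Based $\mathcal{L}_1$-Adaptive Control:\\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
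\maketitle

\begin{abstract}
Lakshmanan, Gahlawat and Hovakimyan gave uniform and ultimate tube bounds for a contraction-based tracking controller with $\mathcal{L}_1$-adaptive augmentation and a first-order filter, under matched uncertainty that is bounded together with its derivatives. We give a short proof of their theorem. It consists of a pointwise bound on the uncancelled uncertainty and one scalar differential inequality, and it needs no reference system. The tube radii are the same, one of the two bandwidth conditions is removed, and the condition on the adaptation rate is relaxed. Like the original argument, ours requires one of the design constants to bound the contraction-based feedback. We derive such a constant from the standing assumptions, and show by example that the formula originally printed for it can make the statement false.
\end{abstract}

\section{Introduction}

A robot whose model is imperfect will deviate from the trajectory planned for it. If the deviation is known in advance to stay within a tube, the planner can keep the whole tube clear of obstacles. Control contraction metrics (CCMs) \cite{MS} are a constructive source of such tubes for nonlinear systems. In \cite{Singh}, tubes for bounded disturbances are obtained from a differential inequality for the Riemannian distance to the desired trajectory.

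In \cite{LGH}, Lakshmanan, Gahlawat and Hovakimyan augment the CCM feedback with an $\mathcal{L}_1$-adaptive controller \cite{HC}. Their main result, \cite[Theorem~5.1]{LGH}, gives tubes whose radii are tuned through the filter bandwidth and the adaptation rate. It is reused for safe learning in \cite{GP}. The proof, which is the only one we know of, places a reference system between the desired and the actual trajectory. Most of the work lies in comparing the reference system with the actual one. This calls for estimates on the variation of a geodesic in space and in time, a gain bound for a time-varying filtered system, and a small-gain condition. In all, the proof uses ten lemmas and three first-exit arguments.

The closest earlier work in method is \cite{Quad}, where a Lyapunov function of the tracking error is estimated directly, for a quadrotor with geometric control and piecewise-constant adaptation. There the estimation error is added to the bound on the \emph{squared} tracking error. In the present setting that step does not in general give the radii of \cite{LGH}, in which the estimation error is added to the radius itself.

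In this paper, we prove the tube theorem directly with its original radii. We bound the uncancelled uncertainty pointwise, and subtract the contribution of the estimator from the Riemannian distance \emph{before} squaring. The ingredients are familiar. The distance inequality is that of \cite{Singh}, and the Lyapunov function for the predictor is the standard one \cite{HC,LGH}. The change of variable in the filter is akin to one in \cite{OP}, and the shifted distance is the boundary-layer device of \cite{SC}. Our contribution is to show that together they make the reference system, and every estimate attached to it, unnecessary.

One constant requires a correction. The proof in \cite{LGH} uses a number $\Delta_{\delta_u}$ as a bound on the gain of the CCM feedback, but the formula printed for it is not always such a bound. We prove the theorem for every value that is a bound, including the printed one whenever it qualifies, and we give a value that always qualifies under the assumptions below. Without this proviso the statement is false.

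Sections~\ref{sec:problem}--\ref{sec:control} recall the setting and the controller. Section~\ref{sec:analysis} states the results, and Section~\ref{sec:example} contains the example concerning $\Delta_{\delta_u}$. The feedback bound is proved in Appendix~\ref{app:tech} and the theorem in Appendix~\ref{app:main}.

\subsection*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and the matrix norm it induces, and $r_+=\max\{r,0\}$. For a square matrix, $\Sym{A}=(A+A^\top)/2$. The extreme eigenvalues of a symmetric matrix are $\ulambda(\cdot)$ and $\olambda(\cdot)$. For a vector field $g$, we set $\partial_gM=\sum_i g_i\,\partial M/\partial x_i$. Differential equations and inequalities hold almost everywhere in time.

\section{Problem Statement}\label{sec:problem}

The uncertain system and the desired state-input pair $(x^\star,u^\star)$ obey
\begin{align}
\dot x&=f(x)+B(x)\big(u+h(t,x)\big), & x(0)&=x_0,\label{eq:plant}\\
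\dot x^\star&=f(x^\star)+B(x^\star)u^\star, & x^\star(0)&=x_0^\star,
\end{align}
where $x\in\mathbb{R}^n$, $u\in\mathbb{R}^m$, and $f$, $B$, $h$ are continuously differentiable. The function $h$ is unknown. A compact safe set $\mathcal{X}\subset\mathbb{R}^n$ is given.

\begin{definition}
For $\rho>0$, let $\Omega(\rho,x^\star(t))$ be the closed Euclidean ball with center $x^\star(t)$ and radius $\rho$. The \emph{tube} is $\mathcal{O}(\rho)=\bigcup_{t\ge0}\Omega(\rho,x^\star(t))$.
\end{definition}

The aim is to keep $x(t)$ in $\Omega(\rho,x^\star(t))$ at all times. We use the following assumptions from \cite{LGH}.

\begin{assumption}\label{as:plan}
For all $t\ge0$, $\Omega(\rho,x^\star(t))\subset\mathcal{X}$ and $\norm{u^\star(t)}\le\Delta_{u^\star}$.
\end{assumption}

\begin{assumption}
For all $x\in\mathcal{O}(\rho)$ and $t\ge0$,
\[
\norm{f}\le\Delta_f,\quad \norm{B}\le\Delta_B,\quad \norm{h}\le\Delta_h,\quad
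\norm{\pdv{h}{x}}\le\Delta_{h_x},\quad \norm{\pdv{h}{t}}\le\Delta_{h_t}.
\]
\end{assumption}

\begin{assumption}\label{as:rank}
The matrix $B(x)$ has rank $m$, and on $\mathcal{O}(\rho)$ its left inverse $B^\dagger=(B^\top B)^{-1}B^\top$ satisfies
$\norm{B^\dagger}\le\Delta_{B^\dagger}$ and $\sum_i\norm{\partial B^\dagger/\partial x_i}\le\Delta_{B^\dagger_x}$.
\end{assumption}

\section{Preliminaries on Contraction Theory}

Let $M$ be a smooth Riemannian metric on an open set containing $\mathcal{X}$. The \emph{Riemannian energy} $\E(x^\star,x)$ is the squared Riemannian distance between $x^\star$ and $x$. Equivalently, it is the infimum of $\int_0^1\gamma_s^\top M(\gamma)\gamma_s\,\diff s$ over curves with $\gamma(0)=x^\star$ and $\gamma(1)=x$, where $\gamma_s=\partial\gamma/\partial s$. From now on $\gamma$ denotes a minimizing geodesic. As in \cite[Section~3]{LGH}, these geodesics are taken to exist and to lie in $\mathcal{X}$. They need not be unique.

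\begin{assumption}\label{as:ccm}
The metric $M$ is a CCM: there are $\lambda>0$ and $0<\ualpha\le\oalpha$ such that, on $\mathcal{X}$,
\begin{subequations}
\begin{gather}
\ualpha\mathbb{I}_n\preceq M\preceq\oalpha\mathbb{I}_n,\label{eq:ccm1}\\
\delta_x^\top MB=0\ \Longrightarrow\ \delta_x^\top\Big(\partial_fM+2\Sym{M\pdv{f}{x}}+2\lambda M\Big)\delta_x\le0,\label{eq:ccm2}\\
\partial_{b_j}M+2\Sym{M\pdv{b_j}{x}}=0\quad\text{for each column $b_j$ of $B$}.\label{eq:ccm3}
\end{gather}
\end{subequations}
\end{assumption}

\begin{remark}
The factors $2$ in front of $\Sym{\cdot}$ are those of \cite{MS}. They are missing from \cite[Eq.~(8)]{LGH}, although the matrix $F$ defined there includes the factor. We use \eqref{eq:ccm2} and \eqref{eq:ccm3} only in Lemma~\ref{lem:gain}.
\end{remark}

A geodesic has constant speed, so $\gamma_s^\top M(\gamma)\gamma_s=\E(x^\star,x)$ for every $s$. With \eqref{eq:ccm1}, this gives
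\begin{equation}\label{eq:geo}
\ualpha\norm{x-x^\star}^2\le\E(x^\star,x),\qquad \norm{M(\gamma)\gamma_s}^2\le\oalpha\,\E(x^\star,x).
\end{equation}

\section{Contraction Theory Based $\mathcal{L}_1$-Adaptive Control}\label{sec:control}

The controller of \cite{LGH} is $u=u_c+u_a$, with the two terms described below.

\subsection{Contraction theory based control: $u_c(t)$}

Here $u_c=u^\star+k_c(x^\star,x)$, where $k_c$ is the vector $k\in\mathbb{R}^m$ of least norm such that
\begin{equation}\label{eq:qp}
\gamma_s(1)^\top M(x)\big(f(x)+B(x)(u^\star+k)\big)-\gamma_s(0)^\top M(x^\star)\dot x^\star\le-\lambda\E(x^\star,x).
\end{equation}
We let $\Delta_{\delta_u}$ denote any constant for which
\begin{equation}\label{eq:gain}
\norm{k_c(x^\star(t),x)}\le\rho\Delta_{\delta_u},\qquad x\in\Omega(\rho,x^\star(t)),\quad t\ge0.
\end{equation}
The next lemma shows that this places no further restriction on the system. Put
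$F=M^{-1}\big(\partial_fM+2\Sym{M\,\partial f/\partial x}+2\lambda M\big)M^{-1}$.

\begin{lemma}\label{lem:gain}
Under Assumptions~\ref{as:plan}, \ref{as:rank} and~\ref{as:ccm}, the constraint \eqref{eq:qp} is feasible for $x\in\Omega(\rho,x^\star(t))$, and \eqref{eq:gain} holds with $\Delta_{\delta_u}=\oalpha\max_{\mathcal{X}}\norm{B^\dagger F}$.
\end{lemma}

\begin{remark}
In the proof of \cite[Lemma~A.6]{LGH}, inequality \eqref{eq:gain} is asserted, with a reference to \cite{Singh}, for the value
\begin{equation}\label{eq:printed}
D=\frac12\sup_{\mathcal{O}(\rho)}\frac{\olambda(L^{-\top}FL^{-1})}{\underline{\sigma}_{>0}(B^\top L^{-1})},\qquad L^\top L=M^{-1},
\end{equation}
where $\underline{\sigma}_{>0}$ is the least nonzero singular value. This cannot hold in general: replacing $M$ by $cM$ leaves $k_c$ unchanged and divides $D$ by $\sqrt c$. Whenever $D$ does satisfy \eqref{eq:gain}, our results apply with $\Delta_{\delta_u}=D$.
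\end{remark}

\subsection{$\mathcal{L}_1$-adaptive control: $u_a(t)$}

Fix a Hurwitz matrix $A_m$ and $P,Q\succ0$ with $A_m^\top P+PA_m=-Q$. Let $\mathcal{H}=\{\sigma\in\mathbb{R}^m:\norm{\sigma}\le\Delta_h\}$ and $\tilde x=\hat x-x$. The state predictor, the adaptation law with rate $\Gamma>0$, and the filter with bandwidth $\omega>0$ are
\begin{subequations}\label{eq:l1}
\begin{align}
\dot{\hat x}&=f(x)+B(x)(u+\hat\sigma)+A_m\tilde x, & \hat x(0)&=x_0,\\
\dot{\hat\sigma}&=\Gamma\Proj_{\mathcal{H}}\big(\hat\sigma,-B(x)^\top P\tilde x\big), & \hat\sigma(0)&\in\mathcal{H},\\
\dot u_a&=-\omega(u_a+\hat\sigma), & u_a(0)&=0.\label{eq:filter}
\end{align}
\end{subequations}
The last equation says $u_a(s)=-C(s)\hat\sigma(s)$ with $C(s)=\frac{\omega}{s+\omega}\mathbb{I}_m$. We use the same two properties of the projection operator as \cite{LGH}:
\begin{equation}\label{eq:proj}
\hat\sigma(t)\in\mathcal{H},\qquad (\hat\sigma-\sigma)^\top\big(\Proj_{\mathcal{H}}(\hat\sigma,v)-v\big)\le0\quad\text{for all }\sigma\in\mathcal{H},\ v\in\mathbb{R}^m.
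\end{equation}
A \emph{closed-loop trajectory} is a locally absolutely continuous solution of \eqref{eq:plant} and \eqref{eq:l1} with $u=u_c+u_a$. As in \cite{LGH}, its existence is presupposed. Our estimates hold on any interval of existence.

\subsection{Filter bandwidth and adaptation rate}

Given $\epsilon,\rho_a>0$, put $\kappa=\sqrt{\oalpha/\ualpha}\ge1$ and
\[
\rho_r=\kappa\norm{x_0^\star-x_0}+\epsilon,\qquad \rho=\rho_r+\rho_a.
\]
For $\omega\ne2\lambda$, define
\begin{align*}
\Delta_{\dot x}&=\Delta_f+\Delta_B(2\Delta_h+\Delta_{u^\star}+\rho\Delta_{\delta_u}),&
\Delta_{\dot h}&=\Delta_{h_t}+\Delta_{h_x}\Delta_{\dot x},\\
\Delta_{\tilde x}&=\sqrt{\frac{4\olambda(P)\Delta_h\Delta_{\dot h}}{\ulambda(P)\ulambda(Q)}+\frac{4\Delta_h^2}{\ulambda(P)}},&
\Delta_{\tilde\eta}&=\big(\Delta_{B_x^\dagger}\Delta_{\dot x}+(2\omega+\norm{A_m})\Delta_{B^\dagger}\big)\Delta_{\tilde x},\\
\zeta_1(\omega)&=2\rho\kappa^2\Delta_B\left(\frac{\Delta_h}{|2\lambda-\omega|}+\frac{\Delta_{\dot h}}{2\lambda\omega}\right),&
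\Delta_\theta&=\frac{\Delta_B\oalpha\Delta_{\tilde\eta}}{\lambda}.
\end{align*}
These are the constants of \cite{LGH} after evaluating $\norm{sC(s)}_{\mathcal{L}_1}=2\omega$ and $\norm{\mathbb{I}_m-C(s)}_{\mathcal{L}_1}=2$. In particular, the constant $\Delta_{\dot x_r}$ used there equals $\Delta_{\dot x}$. We require
\begin{subequations}\label{eq:cond}
\begin{align}
\rho_r^2&\ge\frac{\E(x_0^\star,x_0)}{\ualpha}+\zeta_1(\omega),\label{eq:cond1}\\
\sqrt\Gamma&>\frac{\Delta_\theta}{\rho_a\ualpha}.\label{eq:cond2}
\end{align}
\end{subequations}

\begin{remark}\label{rem:cond}
The conditions in \cite[Eq.~(32)]{LGH} involve two more quantities $\zeta_2,\zeta_3\ge0$. They consist of \eqref{eq:cond1} and
\begin{equation}\label{eq:old}
\ualpha>\zeta_2+\zeta_3,\qquad \sqrt\Gamma>\frac{\Delta_\theta}{\rho_a(\ualpha-\zeta_2-\zeta_3)},
\end{equation}
so they imply \eqref{eq:cond}.
\end{remark}

\section{Performance Analysis}\label{sec:analysis}

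Throughout this section, Assumptions~\ref{as:plan}--\ref{as:rank} and~\ref{as:ccm} hold and $\Delta_{\delta_u}$ is as in \eqref{eq:gain}. Along a closed-loop trajectory we follow the normalized distance and the uncancelled uncertainty,
\[
y(t)=\sqrt{\E(x^\star(t),x(t))/\ualpha},\qquad w(t)=h(t,x(t))+u_a(t).
\]
By \eqref{eq:geo}, $\norm{x-x^\star}\le y$. The first lemma is the distance inequality of \cite{Singh}, with $Bw$ as the disturbance.

\begin{lemma}\label{lem:dist}
If $x(t)\in\Omega(\rho,x^\star(t))$ on $[0,\tau]$, then $y$ is absolutely continuous on $[0,\tau]$, and at almost every time at which $y>0$,
\[
\dot y\le-\lambda y+\kappa\Delta_B\norm{w}.
\]
\end{lemma}

The second lemma contains all that we need from the adaptive controller.

\begin{lemma}\label{lem:res}
If $x(t)\in\Omega(\rho,x^\star(t))$ on $[0,\tau]$, then
\[
\norm{w(t)}\le\Delta_he^{-\omega t}+\frac{\Delta_{\dot h}}{\omega}+\frac{\Delta_{\tilde\eta}}{\sqrt\Gamma},\qquad t\in[0,\tau].
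\]
\end{lemma}

Together they give the tube theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:plan}--\ref{as:rank} and~\ref{as:ccm} hold, and let $\Delta_{\delta_u}$ satisfy \eqref{eq:gain}, as the value in Lemma~\ref{lem:gain} does. If $\omega$ and $\Gamma$ satisfy \eqref{eq:cond}, then every closed-loop trajectory satisfies
\[
x(t)\in\Omega(\rho,x^\star(t)),\qquad t\ge0,
\]
and
\[
x(t)\in\Omega(\delta(\omega,T),x^\star(t))\subset\Omega(\rho,x^\star(t)),\qquad t\ge T>0,
\]
where
\[
\delta(\omega,T)=\mu(\omega,T)+\rho_a,\qquad
\mu(\omega,T)=\sqrt{\frac{e^{-2\lambda T}\E(x_0^\star,x_0)}{\ualpha}+\zeta_1(\omega)}.
\]
\end{theorem}

\subsection*{Discussion}

The conclusions are those of \cite[Theorem~5.1]{LGH}, and by Remark~\ref{rem:cond} the conditions on $\omega$ and $\Gamma$ are weaker.

The last term in Lemma~\ref{lem:res} is constant in time, so its only effect in Lemma~\ref{lem:dist} is to shift $y$ by a constant $a<\rho_a$. Estimating $y^2$, with $y\le\rho$ in the forcing term, would give $y^2\le\mu^2+2\rho a$. This exceeds $(\mu+\rho_a)^2$ when $a$ is close to $\rho_a$. Estimating $(y-a)_+^2$ in the same way gives $y\le\mu+a$. The sum $\mu+\rho_a$, which in \cite{LGH} comes from a triangle inequality through the reference state $x_r$, thus appears without a second trajectory.

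We use contraction only between $x^\star$ and $x$, which is exactly what \eqref{eq:qp} enforces. We neither use nor claim the intermediate bound on $\norm{x_r-x}$ in \cite[Lemma~5.2]{LGH}.

\section{An Example}\label{sec:example}

This section plays no part in the proof. It shows that if $\Delta_{\delta_u}$ is set to the value $D$ in \eqref{eq:printed} without checking \eqref{eq:gain}, the state can leave the tube, even when $D>0$ and all the conditions of \cite{LGH} hold.

\paragraph{The nominal system.}
Identify $\mathbb{R}^2$ with $\mathbb{C}$. Take $B=\mathbb{I}_2$, $u^\star=0$, $x^\star=e^{it}$, $x_0=1$ and $\mathcal{X}=\{|x|\le2\}$. For $|x|\le\sqrt2$, let
\[
f(x)=ix-\frac{ir^4x}{1-ir},\qquad r=\sqrt{(|x|^2-1)_+}.
\]
This field is $C^1$, and $|f|^2\le r^2+(1-r^4)^2\le5/4$. Extend it to a compactly supported $C^1$ field with $|f|\le\Delta_f=1.2$, and let $K=\max\norm{\partial f/\partial x}$. Take $M=c\mathbb{I}_2$ with $\ualpha=\oalpha=c=100(K+1)^2$. This is a CCM for every $\lambda$. For $0<\lambda\le1$,
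\[
0<D=c^{-1/2}\sup_{\mathcal{O}(\rho)}\big(\olambda(\Sym{\partial f/\partial x})+\lambda\big)\le0.1,
\]
where positivity follows by evaluating on the unit circle. With $d=x-x^\star$, the feedback is
\[
k_c=-\big(\lambda+\langle d,f(x)-f(x^\star)\rangle/|d|^2\big)_+\,d,
\]
and $k_c=0$ at $d=0$. It is Lipschitz in $x$, because the quotient is bounded by $K$ and its gradient by $4K/|d|$.

\paragraph{The uncertainty.}
Fix $\theta=1/(c(K+1))$. For small $\beta>0$, set $\lambda=\beta^2$, $\omega=1/\beta$, $r(t)=\sin^2(\beta^3t)$ and $X(t)=e^{it}(1-ir(t))$. At $x=X$ we have $f(X)-f(x^\star)=(i+r^3)d$, and hence
\[
\xi:=\dot X-f(X)-k_c(x^\star,X)=-i(\dot r+\lambda r)e^{it}.
\]
Define
\[
h(t,x)=\xi(t)+\omega\int_0^t\xi(\nu)\,\diff\nu-\frac{i\theta\beta}{1+i}\big(x-X(t)\big).
\]
The signal $\xi$ is a sum of three exponentials with frequencies near $1$ and amplitudes $O(\beta^2)$. Therefore, uniformly in $t$, we have $h=O(\beta)$ on $\mathcal{X}$ and
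\[
\pdv{h}{t}=-i\beta e^{it}\Big(r-\theta\,\frac{r+i}{1+i}\Big)+O(\beta^2).
\]
By convexity in $r\in[0,1]$, the bracket has modulus at most $1-\theta$. So we may take $\Delta_h=O(\beta)$, $\Delta_{h_x}=\theta\beta/\sqrt2$ and $\Delta_{h_t}=(1-\theta)\beta+O(\beta^2)$.

\paragraph{The conditions hold.}
Let $S=1-\theta+1.3\,\theta/\sqrt2<1$. Choose $\rho\in(S,1)$, $\rho_r=\epsilon\in(\sqrt{\rho S},\rho)$ and $\rho_a=\rho-\rho_r$. With $D$ in place of $\Delta_{\delta_u}$, the formulas of \cite[Section~4]{LGH} give $\Delta_{\dot x}\le1.3+O(\beta)$ and
\[
\zeta_1\le\rho S+O(\beta),\qquad \zeta_2=0,\qquad
\frac{\zeta_3}{\ualpha}=\frac{\theta}{\sqrt2}\big(4\lambda+c(K+\Delta_{h_x}+D)\big)\le\frac1{\sqrt2}+O(\beta).
\]
Fix $\beta$ small enough. Then \eqref{eq:cond1} and \eqref{eq:old} hold for all large $\Gamma$. The inequalities are strict, so one may also take $\oalpha$ slightly larger than $\ualpha$.

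\paragraph{The conclusion fails.}
Suppose that $x(t)\in\Omega(\rho,x^\star(t))$ for all $t$, along a sequence $\Gamma\to\infty$. Apply the proof of Lemma~\ref{lem:res} with the constant from Lemma~\ref{lem:gain}. It gives $\tilde x=O(\Gamma^{-1/2})$. With $z$ as in \eqref{eq:z}, the signal $\eta=h-z$ then satisfies $\eta(0)=0$ and
\[
\dot x=f+k_c+h-\eta+O(\Gamma^{-1/2}),\qquad \dot\eta=\omega(h-\eta)+O(\Gamma^{-1/2}).
\]
Without the error terms, this Lipschitz system has the solution $(X,\omega\int_0^t\xi)$. By Gronwall's inequality, $x\to X$ on bounded time intervals. But $|X-x^\star|=1>\rho$ at $t=\pi/(2\beta^3)$, a contradiction.

\section{Conclusion}

For matched uncertainty and a first-order filter, the tubes of \cite{LGH} follow from one scalar estimate along the actual trajectory, provided that $\Delta_{\delta_u}$ bounds the CCM feedback. The reference system and the small-gain condition $\ualpha>\zeta_2+\zeta_3$ are not needed for this purpose. The proof applies unchanged to any other feedback that satisfies \eqref{eq:qp} and \eqref{eq:gain}.

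\appendix
\numberwithin{equation}{section}
\section*{\LARGE Appendix}

\section{Technical Results}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Let $p=M(\gamma)\gamma_s$. The segment from $x^\star$ to $x$ lies in $\mathcal{X}$, so $\E\le\oalpha\rho^2$, and \eqref{eq:geo} gives $\norm{p}\le\oalpha\rho$. The geodesic equation reads $\diff p_i/\diff s=\frac12\gamma_s^\top(\partial M/\partial x_i)\gamma_s$. Hence, for any $C^1$ vector field $g$,
\[
\frac{\diff}{\diff s}\big(p^\top g(\gamma)\big)=\frac12\gamma_s^\top\Big(\partial_gM+2\Sym{M\pdv{g}{x}}\Big)\gamma_s.
\]
Taking $g=b_j$ and using \eqref{eq:ccm3} shows that $\psi=B(\gamma)^\top p$ does not depend on $s$. This is the classical conservation law for Killing fields. Taking $g=f$ then turns \eqref{eq:qp} into
\[
\psi^\top k+\frac12\int_0^1p^\top Fp\,\diff s\le0.
\]
The orthogonal projection of $p$ onto $\ker B^\top$ is $p_\perp=p-(B^\dagger)^\top\psi$, and $p_\perp^\top Fp_\perp\le0$ by \eqref{eq:ccm2}. Thus, for the stated $\Delta_{\delta_u}$,
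\[
p^\top Fp\le(p-p_\perp)^\top F(p+p_\perp)=\psi^\top B^\dagger F(p+p_\perp)\le2\norm{\psi}\rho\Delta_{\delta_u}.
\]
So $k=-\rho\Delta_{\delta_u}\psi/\norm{\psi}$ is feasible if $\psi\neq0$, and $k=0$ is feasible if $\psi=0$. The feasible vector of least norm therefore satisfies \eqref{eq:gain}.
\end{proof}

\section{Main Results}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
Riemannian distance is locally Lipschitz, so $y$ is absolutely continuous. Fix a time $t$ at which $x$, $x^\star$ and $y$ are differentiable and the dynamics hold. For $t'$ near $t$, the energy of the curve
\[
s\mapsto\gamma(s)+(1-s)\big(x^\star(t')-x^\star(t)\big)+s\big(x(t')-x(t)\big)
\]
is at least $\E(x^\star(t'),x(t'))$, with equality at $t'=t$. The two therefore have the same derivative at $t$. The first variation of the energy at a geodesic consists of the boundary terms alone \cite[Chapter~9]{doCarmo}, so
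\[
\tfrac12\dot\E=\gamma_s(1)^\top M(x)\dot x-\gamma_s(0)^\top M(x^\star)\dot x^\star.
\]
Substitute $\dot x=f+B(u^\star+k_c)+Bw$. Then \eqref{eq:qp} and \eqref{eq:geo} give $\frac12\dot\E\le-\lambda\E+\sqrt{\oalpha\E}\,\Delta_B\norm{w}$. Since $\E=\ualpha y^2$, dividing by $\ualpha y$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
Dots denote total derivatives along the trajectory. Since $\norm{\hat\sigma}\le\Delta_h$, equation \eqref{eq:filter} gives $\norm{u_a}\le\Delta_h$. By \eqref{eq:plant} and \eqref{eq:gain}, on $[0,\tau]$,
\[
\norm{\dot x}\le\Delta_{\dot x},\qquad \|\dot h\|\le\Delta_{\dot h},\qquad \|\dot B^\dagger\|\le\Delta_{B_x^\dagger}\Delta_{\dot x}.
\]

Let $\tilde\sigma=\hat\sigma-h$, so that $\norm{\tilde\sigma}\le2\Delta_h$ and
\begin{equation}\label{eq:err}
\dot{\tilde x}=A_m\tilde x+B\tilde\sigma,\qquad \dot w=-\omega w+\dot h-\omega\tilde\sigma.
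\end{equation}
Put $V=\Gamma\tilde x^\top P\tilde x+\norm{\tilde\sigma}^2$ and $q=\ulambda(Q)/\olambda(P)$. By \eqref{eq:proj},
\[
\dot V\le-\Gamma\tilde x^\top Q\tilde x-2\tilde\sigma^\top\dot h
\le-q(V-4\Delta_h^2)+4\Delta_h\Delta_{\dot h}
=-q\big(V-\ulambda(P)\Delta_{\tilde x}^2\big).
\]
As $V(0)\le4\Delta_h^2\le\ulambda(P)\Delta_{\tilde x}^2$, we have $V\le\ulambda(P)\Delta_{\tilde x}^2$ on $[0,\tau]$. Hence $\norm{\tilde x}\le\Delta_{\tilde x}/\sqrt\Gamma$.

The variable $z=w+\omega B^\dagger\tilde x$ eliminates $\tilde\sigma$ from \eqref{eq:err}:
\begin{equation}\label{eq:z}
\dot z=-\omega z+\dot h+\omega\big(\omega B^\dagger+\dot B^\dagger+B^\dagger A_m\big)\tilde x,\qquad z(0)=h(0,x_0).
\end{equation}
Integrating this equation yields
\[
\norm{z(t)}\le\Delta_he^{-\omega t}+\frac{\Delta_{\dot h}}{\omega}
+\big(\Delta_{B_x^\dagger}\Delta_{\dot x}+(\omega+\norm{A_m})\Delta_{B^\dagger}\big)\frac{\Delta_{\tilde x}}{\sqrt\Gamma}.
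\]
Adding $\norm{w-z}\le\omega\Delta_{B^\dagger}\Delta_{\tilde x}/\sqrt\Gamma$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:cond1}, $y(0)\le\rho_r<\rho$ and $\mu(\omega,t)\le\rho_r$ for all $t\ge0$. By \eqref{eq:cond2},
\[
a:=\frac{\kappa\Delta_B\Delta_{\tilde\eta}}{\lambda\sqrt\Gamma}=\frac{\Delta_\theta}{\kappa\ualpha\sqrt\Gamma}<\rho_a.
\]
Let $[0,\tau]$ be any interval on which $y\le\rho$, and put $v=(y-a)_+\le\rho$. Since $\norm{x-x^\star}\le y$, Lemmas~\ref{lem:dist} and~\ref{lem:res} apply and give
\[
\frac{\diff}{\diff t}v^2=2v\dot y\le-2\lambda v^2+2\rho\kappa\Delta_B\Big(\Delta_he^{-\omega t}+\frac{\Delta_{\dot h}}{\omega}\Big).
\]
(Where $v=0$, the inequality is trivial.) We integrate, using
\[
\int_0^te^{-2\lambda(t-\nu)}e^{-\omega\nu}\,\diff\nu=\frac{e^{-\omega t}-e^{-2\lambda t}}{2\lambda-\omega}\le\frac1{|2\lambda-\omega|},
\]
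and obtain $v(t)^2\le e^{-2\lambda t}y(0)^2+\zeta_1(\omega)/\kappa\le\mu(\omega,t)^2$. Therefore
\begin{equation}\label{eq:final}
\norm{x(t)-x^\star(t)}\le y(t)\le\mu(\omega,t)+a<\delta(\omega,t)\le\rho,\qquad t\in[0,\tau].
\end{equation}
In particular, there is no first time at which $y=\rho$, so \eqref{eq:final} holds for all $t\ge0$. Since $\delta(\omega,t)$ is nonincreasing in $t$, both assertions follow.
\end{proof}

\begin{thebibliography}{9}

\bibitem{MS} I.~R. Manchester and J.-J.~E. Slotine, ``Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, 2017. arXiv:1503.03144.

\bibitem{Singh} S.~Singh, B.~Landry, A.~Majumdar, J.-J. Slotine, and M.~Pavone, ``Robust feedback motion planning via contraction theory,'' \emph{International Journal of Robotics Research}, vol.~42, 2023 (preprint 2019).

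\bibitem{LGH} A.~Lakshmanan, A.~Gahlawat, and N.~Hovakimyan, ``Safe feedback motion planning: A contraction theory and $\mathcal{L}_1$-adaptive control based approach,'' arXiv:2004.01142, 2020.

\bibitem{HC} N.~Hovakimyan and C.~Cao, \emph{$\mathcal{L}_1$ Adaptive Control Theory: Guaranteed Robustness with Fast Adaptation}. SIAM, 2010.

\bibitem{GP} A.~Gahlawat, A.~Lakshmanan, L.~Song, A.~Patterson, Z.~Wu, N.~Hovakimyan, and E.~Theodorou, ``Contraction $\mathcal{L}_1$-adaptive control using Gaussian processes,'' arXiv:2009.03864, 2020.

\bibitem{Quad} Z.~Wu, S.~Cheng, P.~Zhao, A.~Gahlawat, K.~A. Ackerman, A.~Lakshmanan, C.~Yang, J.~Yu, and N.~Hovakimyan, ``$\mathcal{L}_1$Quad: $\mathcal{L}_1$ adaptive augmentation of geometric control for agile quadrotors with performance guarantees,'' arXiv:2302.07208, 2023.

\bibitem{OP} R.~Ortega and E.~Panteley, ``Adaptation is unnecessary in $\mathcal{L}_1$-`adaptive' control,'' arXiv:1409.2389, 2014.

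\bibitem{SC} J.-J.~E. Slotine and J.~A. Coetsee, ``Adaptive sliding controller synthesis for non-linear systems,'' \emph{International Journal of Control}, vol.~43, 1986.

\bibitem{doCarmo} M.~P. do~Carmo, \emph{Riemannian Geometry}. Birkh\"auser, 1992.

\end{thebibliography}

\end{document}
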